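# Sixty Degrees of Disagreement: When Heterogeneous Users Explore for Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning by myopic agents who have private linear preferences over $d$ attributes and see a noisy attribute vector from every past pull. A principal may pay them to explore. We ask how heterogeneous the agents must be for payments to be unnecessary, and how much must be paid otherwise.

When $d$ is large compared to $\log T$, the answer is governed by the typical cosine $\rho$ between two agents' preference vectors, with a sharp threshold at sixty degrees. If $\rho<1/2$, unpaid agents have expected regret $\tilde O(\sqrt{NT})$ on every instance with $N$ arms, starting from one observation per arm. Arms may be nearly tied or be nobody's favorite. On separated instances, the regret is $O(\log T)$. If $\rho>1/2$ and the noise is Gaussian, their regret on separated instances is $T^{2-1/\rho+o(1)}$. For arms that differ only in quality, we also find the exact price of subpolynomial regret: the principal must reimburse a fraction $1-\sqrt{(1-\rho)/\rho}$ of the Lai–Robbins regret, and a linear subsidy achieves this in the limit.

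**Keywords:** Incentivizing Exploration, Multi-Armed Bandits, Social Learning, Greedy Algorithms

## 1. Introduction

A review of a hotel or a camera describes many attributes, and its readers weigh those attributes differently. Each reader picks what looks best to him and may leave a review in turn. Nobody in this process has a reason to experiment, so a good product with poor early reviews can be abandoned. With identical readers, this happens with constant probability and causes linear regret (Banihashem et al., 2023).

The platform, or *principal*, has two established remedies. She can control the information that users see (Kremer et al., 2014; Mansour et al., 2015), or she can disclose everything and pay them to explore (Frazier et al., 2014). In the second approach, identical users require payments of the same logarithmic order as the optimal regret (Wang and Huang, 2018). Chen, Frazier, and Kempe (2018) introduced heterogeneous preferences and vector-valued reviews, and we use their model. They showed that if each of the $N$ arms is the favorite of a fraction $p$ of users, then expected payments of $O(N^2e^{2/p})$ suffice for polylogarithmic regret.

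Their result leaves open how far heterogeneity can replace payments altogether. Existing guarantees for unpaid play rely on additional structure.

- Schmit and Riquelme (2018) assume private tastes strong enough to make every arm somebody's favorite.
- In linear contextual bandits with arm-specific parameters, Kannan et al. (2018) require a warm start. Bastani et al. (2021) obtain optimal expected regret for two arms, and success with some probability for more.
- Slivkins et al. (2025) show that, for a fixed finite reward structure, greedy play succeeds asymptotically only under an identifiability condition.
- Koh and Li (2026) study two arms with moderate additive taste shocks. Under full disclosure, efficiency is approached only as signals become uninformative.

We identify a source of exploration that needs no such structure on the arms. Users with different weights disagree about the true values of arms, but they also make different *errors* when reading the same reviews. A review that happens to understate one attribute and overstate another makes some readers too pessimistic and others too optimistic. The optimists explore while believing that they exploit.

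To see where a threshold comes from, suppose that all tastes make an angle $\varphi$ with a consensus direction and are otherwise nearly orthogonal. Two tastes then have cosine $\rho=\cos^2\varphi$. After $m$ reviews, a user's error has a shared part of variance $\cos^2\varphi/m$ and a personal part of variance $\sin^2\varphi/m$. The personal part acts like the perturbation in Thompson sampling. It matches the shared part at $\varphi=45^\circ$, which is when two users are $60^\circ$ apart.

Informally, our results are as follows.

**Theorem 1** *Suppose that users' attribute weights are i.i.d. and bounded, that two users' tastes have typical cosine $\rho\in(0,1)$, that noise is Gaussian, and that $d\gg\log T$.*

1. *If $\rho<1/2$, unpaid play has expected regret $\tilde O(\sqrt{NT})$ on all instances and $O(\log T)$ on separated instances.*
2. *If $\rho>1/2$, unpaid play has expected regret $T^{2-1/\rho+o(1)}$ on every separated instance.*
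3. *If arms differ only in quality, with gaps $\Delta_i$, the infimal expected payment compatible with subpolynomial regret on all such instances is, to first order,*
$$\Big(1-\sqrt{(1-\rho)/\rho}\Big)_+\cdot\sum_{i:\Delta_i>0}\frac{2\rho\log T}{\Delta_i}.$$

Part 1 holds much more generally. It needs only that two random users are rarely aligned, and $d=\Theta(\log T)$ attributes suffice. It also extends to non-Gaussian noise.

Our arguments draw on several earlier ideas. Reusing a fixed stock of noise for randomized exploration is the idea behind ensemble sampling (Lu and Van Roy, 2017; Janz et al., 2024). Charging regret to rounds of optimism comes from analyses of Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Bandit algorithms that underestimate their uncertainty are known to suffer polynomial regret (Honda and Takemura, 2014; Fan and Glynn, 2025). In our setting, nobody designs the perturbation. It is a function of the same data that it perturbs, and it is correlated with the user's true preferences.

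## 2. Preliminaries

There are $N\ge2$ arms with fixed unknown attribute vectors $\mu_i\in\mathbb R^d$, and the horizon is $T\ge N$. A pull of arm $i$ publicly reveals $\mu_i+\zeta$. The coordinates of all noise vectors $\zeta$ are independent, with mean $0$, variance $1$, and sub-Gaussian variance proxy $\sigma^2$. Each arm is observed once before play begins.

Let $m_{t,i}\in[1,t]$ be the number of observations of arm $i$ available at time $t$. We draw all noise in advance. Write $W_{i,m}$ for the sum of the first $m$ noise vectors of arm $i$, and $e_{i,m}=W_{i,m}/m$. The public estimate of $\mu_i$ is $\hat\mu_{t,i}=\mu_i+e_{i,m_{t,i}}$.

At time $t$, the principal posts payments $c_{t,i}\ge0$. An agent then arrives with a private *type* $\theta_t$, drawn independently from a distribution $f$ on the unit sphere. He pulls an arm $i_t$ maximizing $\theta_t\cdot\hat\mu_{t,i}+c_{t,i}$, with ties broken by a fixed rule. *Unpaid play* means that all payments are zero.

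Let $B_\theta$ be the best arm for type $\theta$. The *fans* of arm $i$ are the types with $B_\theta=i$, and $p_i$ is their measure. Regret and payments are
$$r_t=\theta_t\cdot(\mu_{B_{\theta_t}}-\mu_{i_t}),\qquad R_T=\sum_{t\le T}r_t,\qquad C_T=\sum_{t\le T}c_{t,i_t}.$$
Let $R\ge1$ bound $\theta\cdot(\mu_i-\mu_j)$ on the support of $f$.

Our main upper bound uses two assumptions, neither of which involves the arms.

**Assumption 1 (Diverse tastes)** *For some $\rho\in(0,1)$ and $H\ge1$, two independent types satisfy $\Pr[\theta\cdot\theta'>\rho]\le H^{-4}$.*

**Assumption 2 (Gaussian noise or no dominant attribute)** *Either the noise is Gaussian, or $\|\theta\|_\infty\le D/\sqrt d$ on the support of $f$ and $H\le e^{cd}$. Here $c>0$ is a small constant chosen in Appendix B.*

Throughout, we write
$$a=(1-\rho)/\rho,$$
so that $a>1$ exactly when $\rho<1/2$. The letter $\alpha$ denotes a fixed number in $(0,a)$.

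**Examples:** Let $\theta=x/\|x\|$, where the $x_k\in[0,1]$ are i.i.d. and nonconstant, and put $\rho_0=(\mathbb Ex_1)^2/\mathbb Ex_1^2$. Condition on the first two empirical moments of $x$ being within a small $\eta$ of their means, which discards an $e^{-\Omega(\eta^2d)}$ fraction of types. By Hoeffding's inequality, both assumptions hold with $\rho=\rho_0+O(\eta)$ and $H=e^{\Omega(\eta^2d)}$. Moreover, $\theta\cdot u=\sqrt{\rho_0}\pm O(\eta)$ for $u=(1,\dots,1)/\sqrt d$. These are the populations of Theorem 1.

Independent weights are not required. Suppose that $\theta$ is proportional to $x+\tau g$, where $x$ has any distribution on the unit ball and $g\sim\mathcal N(0,I/d)$ is independent of $x$. Then Assumption 1 holds for any $\rho>1/(1+\tau^2)$, with $H=e^{\Omega(d)}$.

**Roles of parameters:** Implicit constants may depend on $\rho,\alpha,\sigma,D$, and $R$. They never depend on $d$, $H$, or $T$, and they depend on $N$ only where stated.

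## 3. Overview of Results and Discussion

Our first result applies to arbitrary arms.

**Theorem 2** *Under Assumptions 1 and 2, unpaid play satisfies the following.*

*(a) If $\rho<1/2$, then for all $T$,*
$$\mathbb E[R_T]=O\Big(\sqrt{NT\log^3T}+(N+\log T)\,T/H\Big).$$

*(b) If $\rho\ge1/2$ and $T\le H$, then $\mathbb E[R_T]=O\big(N^2(\sqrt T+T^{1-\alpha})\log^3T\big)$.*

For $T\le H$, part (a) is optimal up to logarithmic factors, even among policies with unlimited payments. Indeed, for the populations of Theorem 1, arms that are multiples of $u$ form a classical Gaussian bandit, whose minimax regret is $\Omega(\sqrt{NT})$ (Lattimore and Szepesvári, 2020, Theorem 15.2).

We call an instance *separated* if it satisfies the next two assumptions. They are the separation assumptions of Chen et al. (2018), relaxed to allow arms that nobody prefers.

**Assumption 3 (Popular or dominated)** *Each arm is either popular, meaning $p_i\ge p>0$, or dominated, meaning that it is at least $\Delta>0$ worse than $B_\theta$ for every type $\theta$.*

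**Assumption 4 (Few near-ties)** *For some $L\ge0$ and $\hat z>0$, and all $z\le\hat z$, the types whose two best arms differ by at most $z$ in utility have measure at most $Lz$.*

Let $N_0$ be the number of dominated arms, and let $\delta=\min\{1,\Delta,\hat z,p/(2L)\}$.

**Theorem 3** *Let Assumptions 1–4 hold, with $\alpha<\min\{a,2\}$ and $T\le H$. For some $Q=(N/(p\delta))^{O(1)}$, unpaid play satisfies*
$$\mathbb E[R_T]=O\bigg(\Big(\frac{L\log N}{p}+\frac{N_0}{\Delta^2}\Big)\log T+Q\sum_{t\le T}t^{-\alpha}\bigg).$$

When $\rho<1/2$, we can take $\alpha>1$. The regret is then logarithmic, and it is constant if $L=N_0=0$. For comparison, the main algorithm of Chen et al. pays $O(N^2e^{2/p})$ for regret $O(Ne^{2/p}+LN\log^3T)$, and requires $N_0=0$.

When $\rho>1/2$, the exponent $1-\alpha$ can be brought arbitrarily close to $2-1/\rho$. This is tight, as we prove in Appendix A. Let $\Lambda=\max_i\mathbb E\big[(\theta\cdot\mu_i-\max_{j\ne i}\theta\cdot\mu_j)_+\big]$, which is at least $p\delta/2$ on separated instances.

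**Theorem 4** *Fix $N$, and let the noise be Gaussian. Unpaid play satisfies the following on every instance.*

*(a) If $\theta\cdot u\ge\sqrt\rho$ on the support of $f$ for some unit vector $u$, then $\mathbb E[R_T]\ge\Lambda\,T^{2-1/\rho}e^{-O(\sqrt{\log T})}$.*

*(b) If all types have nonnegative coordinates, then $\mathbb E[R_T]\ge\Lambda\,Te^{-O(d)}$.*

Part (b) shows that logarithmically many attributes are necessary for nonnegative weights. Our results therefore complement those of Chen et al., who fix $d$ and let $T$ grow. In that regime, Theorem 2(a) leaves a regret per agent of order $(N+\log T)/H$, where $1/H$ is exponentially small in $d$ in our examples. We also note that the threshold concerns *expected* regret: above it, the loss comes from rare but long periods in which a good arm is ignored.

Our last result gives the price of exploration on both sides of the threshold. Let the noise be Gaussian, and fix $N$ and $\varphi\in(0^\circ,90^\circ)$. Consider populations indexed by $T$, with unit vectors $u$, such that

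- $\theta\cdot u=\cos\varphi+o(1)$ uniformly on the support, and
- Assumption 1 holds with $\rho=\cos^2\varphi+o(1)$ and $H=T$.

The i.i.d. examples qualify when $d/\log T\to\infty$.

A *quality instance* has $\mu_i=v_iu/\cos\varphi$, for a fixed $v\in\mathbb R^N$ with a unique largest entry. Every agent then values arm $i$ at $v_i+o(1)$. A policy, which may know $f$ and $T$, is *consistent* if $\mathbb E[R_T]\le T^{o(1)}$ on every quality instance. Label the best arm $1$, and put
$$\Delta_i=v_1-v_i,\qquad V=\sum_{i\ne1}\frac{2\cos^2\varphi}{\Delta_i}.$$

**Theorem 5** *(a) On every quality instance, every consistent policy has*
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\ge V,\qquad \liminf_{T\to\infty}\frac{\mathbb E[C_T]}{\log T}\ge(1-\tan\varphi)_+\,V.$$

*(b) If $\varphi\ge45^\circ$, unpaid play is consistent. If $\varphi<45^\circ$, then for every $\varepsilon>0$, Algorithm 1 with a rate depending only on $\varphi$ and $\varepsilon$ attains both bounds within a factor $1+\varepsilon$.*

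In a quality instance, all agents agree on the best arm. The entire saving therefore comes from their different readings of the noise.

For illustration, suppose that each user cares about each attribute independently with probability $q$. Then $\rho=q$, and exploration is free when users care about fewer than half of the attributes. If weights are uniform on $[0,1]$, then $\rho=3/4$. Unpaid regret is $T^{2/3+o(1)}$, and the principal must reimburse about 42% of the optimal regret.

## 4. Main Analysis and Algorithm

The main step is to show that, with high probability, a noticeable fraction of an arm's fans overestimate it at all times. Such a fan either pulls his best arm or pulls an arm that he overestimates at least as much. If his best arm has few observations, then in both cases he pulls an arm with few observations, which cannot happen often.

### 4.1. General Lemmas

Let $X_{t,i}=\theta_t\cdot e_{i,m_{t,i}}$ be agent $t$'s error about arm $i$. Under unpaid play,
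$$0\le r_t\le X_{t,i_t}-X_{t,B_{\theta_t}}.\tag{1}$$
For a fixed unit vector $\theta$ and $n,z>0$,
$$\Pr\Big[\sup_{m\ge n}|\theta\cdot e_{i,m}|>z\Big]\le2e^{-nz^2/(2\sigma^2)}.\tag{2}$$
This follows from the maximal inequality for the nonnegative supermartingales $\exp\big((\pm z\,\theta\cdot W_{i,m}-mz^2/2)/\sigma^2\big)$.

Put $\ell=12\sigma^2\log T$. Let $\mathcal E_T$ be the event that $|\theta_t\cdot e_{i,m}|\le\sqrt{\ell/m}$ for all arms $i$ and all $t,m\le T$. By a union bound, it fails with probability at most $T^{-2}$.

The following key lemma is proved in Appendix B.

**Lemma 6** *Let Assumptions 1 and 2 hold, and fix a constant $b\ge0$. For an arm $i$, a deterministic set $A$ of types with $f(A)\ge1/H$, and $M\ge1$, define*
$$K=\max_{m\le M}\ \frac1{\Pr_{\theta\sim f}\big[\theta\cdot W_{i,m}\ge b\sqrt m\ \big|\ \theta\in A\big]}.$$
*This is a function of the noise alone. For $1\le k\le H$, it satisfies $\Pr[K>k]=O(k^{-\alpha}\log(2M))$.*

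Write $K_i$ for this variable when $A$ is the set of fans of $i$, $b=1$, and $M=T$. Call step $t$ *$h$-hopeful* if the agent's best arm $i$ has $m_{t,i}\le h$ and $X_{t,i}\ge1/\sqrt{m_{t,i}}$.

**Lemma 7** *Under unpaid play and on $\mathcal E_T$, at most $N\ell h$ steps are $h$-hopeful.*

**Proof** In such a step, (1) gives $\sqrt{\ell/m_{t,i_t}}\ge X_{t,i_t}\ge1/\sqrt h$. So the pulled arm has at most $\ell h$ observations. Each arm receives at most $\ell h$ such pulls. ∎

### 4.2. Bounding the Total Regret

**Proof of Theorem 2.** Let $G(x)$ count the steps with $r_t>x$, so that $R_T=\int_0^RG(x)\,dx$. Fix $x$ and put $h=4\ell/x^2$.

On $\mathcal E_T$, inequality (1) shows that $r_t>x$ requires $m_{t,i_t}\le h$ or $m_{t,B_{\theta_t}}\le h$. The first alternative occurs at most $Nh$ times. For the second, let $Y_i$ count the arrivals of fans of $i$ while $m_{t,i}\le h$, and let $Y_i'$ count those among them that are $h$-hopeful.

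Condition on all the noise $\mathcal W$. The types remain i.i.d., and $m_{t,i}$ is determined by the earlier types. Whenever $m_{t,i}\le h$, step $t$ contributes to $Y_i$ with conditional probability $p_i$, and to $Y_i'$ with conditional probability at least $p_i/K_i$. Thus $\mathbb E[Y_i\mid\mathcal W]\le p_iT$, and if $K_i$ is finite,
$$\mathbb E[Y_i\mid\mathcal W]\le K_i\,\mathbb E[Y_i'\mid\mathcal W].$$
By Lemma 7,
$$\sum_i\mathbb E[Y_i'\mid\mathcal W]\le N\ell h+T\Pr[\mathcal E_T^c\mid\mathcal W].$$

Arms with $p_i<1/H$ contribute at most $NT/H$ in total. Let $K^*$ be the largest $K_i$ among the other arms, or $1$ if there are none. Fix $1\le k\le\min\{H,T\}$. We compare $Y_i$ with $Y_i'$ when $K_i\le k$, and use the bound $p_iT$ otherwise. Lemma 6 and $\sum_ip_i=1$ then give
$$\mathbb E[G(x)]=O\Big(\frac{N\ell^2}{x^2}\,\mathbb E[\min\{k,K^*\}]+\ell Tk^{-\alpha}+\frac{NT}H+1\Big).\tag{3}$$

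For part (a), fix $1<\alpha<a$ and $1/\alpha<\beta<1$, and put $x_0=\sqrt{N\ell^3/T}$. For $x\le x_0$, use $G(x)\le T$. For $x>x_0$, take $k=\min\{H,T,\ell(x/x_0)^\beta\}$ in (3), which yields
$$\mathbb E[G(x)]=O\big(T(x/x_0)^{\beta-2}+T(x/x_0)^{-\alpha\beta}+(N+\ell)T/H+\ell\big).$$
Both exponents are below $-1$. So the integral is $O(Tx_0+(N+\ell)T/H+\ell)$, as claimed.

For part (b), we have $\alpha<1$, and by increasing $\alpha$ we may assume $\alpha\ne1/2$. Lemma 6 and a union bound give $\mathbb E[\min\{k,K^*\}]=O(N\ell k^{1-\alpha})$. For $x\in[R/\sqrt T,R]$, take $k=Tx^2/R^2$. Then (3) is $O(N^2\ell^3T^{1-\alpha}x^{-2\alpha})$. Integrating, and using $G(x)\le T$ for smaller $x$, completes the proof. ∎

**Other behaviors:** The proof uses only two properties of an agent's error about an arm with $m$ observations. Its magnitude is $O(\sqrt{\ell/m})$ on $\mathcal E_T$, and it is at least $1/\sqrt m$ whenever $\theta\cdot W_{i,m}\ge b\sqrt m$, for a constant $b$. Theorem 2 therefore also covers the following agents, for constants $\kappa$ and $\lambda$.

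- Agents who distort each estimate arbitrarily by up to $\kappa/\sqrt m$, as in Banihashem et al. (2023). This includes pessimists. Take $b=1+\kappa$.
- Bayesian agents with Gaussian noise and independent priors $\mathcal N(\nu_i,I/\lambda)$, where $|\theta\cdot(\nu_i-\mu_i)|\le\kappa$. Their error is $\theta\cdot(W_{i,m}+\lambda(\nu_i-\mu_i))/(m+\lambda)$. Take $b=1+\lambda+\lambda\kappa$.

### 4.3. Tighter Bounds for Separated Instances

We first show that popular arms are pulled at a linear rate.

**Lemma 8** *Under the hypotheses of Theorem 3, every popular arm $i$ and every $t\le H$ satisfy $\Pr[m_{t,i}<pt/16]=O(Qt^{-\alpha})$.*

**Proof** Define $\ell$ and $K_i$ for the horizon $t$. Put $h=4\ell/\delta^2$ and $k=pt/(16N\ell h)$. We may assume that $t\ge C(N/(p\delta^2))^2$ for a large constant $C$, since the claim is otherwise trivial. Then $1\le k\le H$ and $p\ge1/H$. Lemma 6, with an exponent slightly above $\alpha$, gives $\Pr[K_i>k]=O(Qt^{-\alpha})$.

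Condition on noise for which $K_i\le k$. Each step $t'\le\lfloor t/2\rfloor$ has conditional probability at least $p/k$ of bringing a fan of $i$ with $X_{t',i}\ge1/\sqrt{m_{t',i}}$. These probabilities sum to at least $4N\ell h$. By a Chernoff bound, more than $N\ell h$ such fans arrive, except with probability $e^{-N\ell h/2}\le t^{-2}$. On $\mathcal E_t$, Lemma 7 then forces $m_{\lfloor t/2\rfloor,i}>h$.

By Assumption 4, the types who prefer $i$ to all other arms by more than $\delta$ have measure at least $p/2$. At least $pt/8$ of them arrive during $[\lfloor t/2\rfloor,t)$, except with probability $e^{-pt/32}\le t^{-2}$. On $\mathcal E_t$, arms with more than $h$ observations have error below $\delta/2$ in magnitude. So each of these agents pulls either $i$ or an arm with at most $h$ observations. Hence $m_{t,i}\ge pt/8-Nh\ge pt/16$. ∎

**Proof of Theorem 3.** Put $n=pt/16$. By Lemma 8, steps at which some popular arm has fewer than $n$ observations contribute $O(NQ\sum_tt^{-\alpha})$, and we absorb the factor $N$ into $Q$.

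For the other steps, let $Z_t=\max_i\sup_{m\ge n}|\theta_t\cdot e_{i,m}|$. By (2), conditionally on $\theta_t$, this is stochastically dominated by a variable $Z_t'$ that is independent of $\theta_t$ and has tail $\min\{1,2Ne^{-nz^2/(2\sigma^2)}\}$. In particular,
$$\mathbb E[Z_t'^2]=O(\log N/n),\qquad\sum_t\Pr[2Z_t'>\delta]=O(Q).$$

If the pulled arm is popular, then $r_t\le2Z_t$ by (1). Moreover, $r_t>0$ requires the agent's two best arms to be within $2Z_t$ of each other. The resulting bound is monotone in $Z_t$, so we may replace $Z_t$ with $Z_t'$. By Assumption 4, the expected regret from this case is at most
$$4L\,\mathbb E[Z_t'^2]+R\Pr[2Z_t'>\delta].$$
This sums to $O((L/p)\log N\log T+Q)$.

If the pulled arm is dominated, then either $2Z_t>\delta$ or $X_{t,i_t}\ge\Delta/2$. On $\mathcal E_T$, the latter requires $m_{t,i_t}\le4\ell/\Delta^2$. So this case contributes $O(N_0\ell/\Delta^2+Q)$. ∎

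### 4.4. Paying for the Missing Disagreement

When agents agree too much, the principal can reimburse a fixed fraction of the estimated loss in consensus quality. This makes agents behave as if their tastes were further apart. Agrawal and Tulabandhula (2020) also use payments to alter agents' effective types, in their case by imitating random perturbations.

**Algorithm 1** (Linear subsidy with rate $s\in(0,1)$)

> **for** $t=1,2,\dots$ **do**
>
> &emsp;Compute $\hat v_{t,i}=\cos\varphi\ u\cdot\hat\mu_{t,i}$ for every arm $i$.
>
> &emsp;Offer $c_{t,i}=s\,(\max_j\hat v_{t,j}-\hat v_{t,i})$ for every arm $i$.

**Lemma 9** *In the setting of Theorem 5, let $\varphi<45^\circ$ and $1-\tan\varphi<s<1$. Put $V_s=V\tan^2\varphi/(1-s)^2$. Then Algorithm 1 has*
$$\mathbb E[R_T]\le(V_s+o(1))\log T,\qquad\mathbb E[C_T]\le(sV_s+o(1))\log T.$$

The proof is in Appendix C. Taking $s$ close to $1-\tan\varphi$ gives Theorem 5(b) for $\varphi<45^\circ$. For $\varphi\ge45^\circ$, Theorem 3 applies with every $\alpha<1$ once $T$ is large, so unpaid play is consistent. Theorem 5(a) is proved in Appendix D.

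## 5. Conclusion

With logarithmically many attributes, selfish users whose tastes are more than sixty degrees apart learn at nearly the optimal rate on their own. For more aligned users, the angle determines both the regret exponent of unpaid play and, for quality instances, the price of consistency.

Several questions remain. Our upper and lower bounds meet when angles concentrate, and we do not determine the exponent for mixtures of communities with different degrees of agreement. At $\rho=1/2$, we show only that regret on separated instances is subpolynomial. Finally, our lower bounds assume Gaussian noise, and the exact price is open for arms that differ in more than quality.

## References

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. In *AISTATS*, 2017.

P. Agrawal and T. Tulabandhula. Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853, 2020.

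S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. In *NeurIPS*, 2023.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

B. Chen, P. I. Frazier, and D. Kempe. Incentivizing exploration by heterogeneous users. In *COLT*, 2018.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. *Operations Research*, 2025.

P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg. Incentivizing exploration. In *EC*, 2014.

J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*, 2014.

D. Janz, A. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. In *NeurIPS*, 2024.

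S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *NeurIPS*, 2018.

A. Koh and R. Li. Balanced social learning. arXiv:2610.25814, 2026.

I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

X. Lu and B. Van Roy. Ensemble sampling. In *NeurIPS*, 2017.

Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. In *EC*, 2015.

S. Schmit and C. Riquelme. Human interaction with recommendation systems. In *AISTATS*, 2018.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.

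A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

S. Wang and L. Huang. Multi-armed bandits with compensation. In *NeurIPS*, 2018.

## Appendix A. A Lower Bound for Unpaid Play

**Proof of Theorem 4.** Let arm $1$ attain $\Lambda$, and condition on the types. Put $b_0=\sqrt{2\log(4N^2)}$ and $b=R+b_0$, and write $g=W_{1,1}$. Consider two independent events:

- $F_1$: $\theta_t\cdot g<-b$ for all $t\le T$.
- $F_2$: $\theta_t\cdot e_{j,m}\ge-b_0$ for all $j\ne1$, all $m\ge1$, and all $t\le\min\{T,Nm\}$.

A union bound gives $\Pr[F_2^c]\le N^2\sum_mm(4N^2)^{-m}<1/2$.

On $F_1\cap F_2$, arm $1$ is never pulled. Indeed, if it has not been pulled before time $t$, then some other arm $j$ has at least $t/N$ observations. Hence
$$\theta_t\cdot\hat\mu_{t,j}\ge\theta_t\cdot\mu_1-R-b_0>\theta_t\cdot\hat\mu_{t,1}.$$
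So if $\Pr[F_1]\ge\pi$ for every sequence of types, then $\mathbb E[R_T]\ge\Lambda T\pi/2$.

For (a), write $\theta_t=(\theta_t\cdot u)u+w_t$, where $\|w_t\|^2\le1-\rho$. Put $y=\sqrt{2(1-\rho)\log(2T)}$. With probability at least $1/2$, we have $w_t\cdot g\le y$ for all $t$. Independently, $u\cdot g<-(b+y)/\sqrt\rho$ with probability at least $T^{-a}e^{-O(\sqrt{\log T})}$. Together these events imply $F_1$, and $1-a=2-1/\rho$.

For (b), all coordinates of $g$ are below $-b$ with probability $e^{-O(d)}$. This implies $F_1$, because $\|\theta_t\|_1\ge1$. ∎

## Appendix B. Proof of Lemma 6

We drop the index $i$. The first step bounds the probability that none of $n$ diverse agents is optimistic.

**Lemma 10** *Under Assumption 2, let $\theta_1,\dots,\theta_n$, with $n\le H$, lie in the support of $f$ and have pairwise inner products at most $\rho$. For constant $b$, uniformly in $m$,*
$$\Pr\big[\max_j\theta_j\cdot W_m\le b\sqrt m\big]=O(n^{-\alpha}).$$

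**Proof** We may assume that $n$ is large. Fix a small $\varepsilon>0$, and put
$$\Psi(x)=\max_j\theta_j\cdot x,\qquad\xi=W_m/\sqrt m,\qquad\gamma=\sqrt{2(1-\rho)\log n}\,/\rho.$$

Let $g\sim\mathcal N(0,I)$, and let $Z_0,\dots,Z_n$ be independent standard Gaussians. Slepian's inequality (Slepian, 1962) states that raising the covariances of a centered Gaussian vector, with variances fixed, makes its maximum stochastically smaller. Thus $\Psi(g)$ stochastically dominates $\sqrt\rho Z_0+\sqrt{1-\rho}\,Z^*$, where $Z^*=\max_{j\ge1}Z_j$. It follows that
$$\mathbb Ee^{-\gamma\Psi(g)}\le n^a\,\mathbb Ee^{-\gamma\sqrt{1-\rho}\,Z^*}.$$

The event $Z^*<(1-\varepsilon)\sqrt{2\log n}$ has probability at most $\exp(-n^\varepsilon)$. By Cauchy–Schwarz and $Z^*\ge Z_1$, it contributes at most $n^{O(1)}\exp(-n^\varepsilon/2)$ to the last expectation. Its complement contributes at most $n^{-2a(1-\varepsilon)}$. Hence
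$$\mathbb Ee^{-\gamma\Psi(g)}=O(n^{-a+2a\varepsilon}).\tag{4}$$

For non-Gaussian noise, we use Lindeberg replacement with a soft maximum, as in Chatterjee (2005), but keep the error multiplicative. Put $\lambda=\gamma/\varepsilon$, $\tau=\lambda D/\sqrt d$, and
$$F(x)=\Big(\sum_je^{\lambda\theta_j\cdot x}\Big)^{-\varepsilon},\qquad\text{so that}\quad n^{-\varepsilon}e^{-\gamma\Psi}\le F\le e^{-\gamma\Psi}.$$
Since $\log n\le cd$, we can make $\tau\le1$ as small as we wish by the choice of $c$.

Fix all coordinates but one, and call the resulting function $F_0(y)$. The $r$-th derivative of $\log F_0$ is $-\varepsilon$ times the $r$-th cumulant of a random variable bounded by $\tau$. Therefore
$$e^{-\tau|y|}\le F_0(y)/F_0(0)\le e^{\tau|y|},\qquad|F_0'''(y)|=O\big(\tau^3e^{\tau|y|}F_0(0)\big).$$
The coordinates $\xi_k$ and $g_k$ are sub-Gaussian and have the same first two moments. By Taylor's theorem,
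$$\mathbb EF_0(\xi_k)\le\mathbb EF_0(g_k)+O(\tau^3)F_0(0)\le(1+O(\tau^3))\,\mathbb EF_0(g_k).$$
Replacing all $d$ coordinates costs a factor $\exp(O(d\tau^3))=\exp(O(\tau\varepsilon^{-2}\log n))$. This is at most $n^\varepsilon$ when $c$ is small.

In either case, $\mathbb Ee^{-\gamma\Psi(\xi)}\le n^{2\varepsilon}\,\mathbb Ee^{-\gamma\Psi(g)}$. Markov's inequality and (4) give
$$\Pr[\Psi(\xi)\le b]=O\big(e^{\gamma b}n^{-a+2(a+1)\varepsilon}\big).$$
Since $e^{\gamma b}=n^{o(1)}$, choosing $\varepsilon$ small proves the claim. ∎

**Proof of Lemma 6.** We first make Lemma 10 hold for all $m\le M$ at once. Put $\iota=1/(2\sigma^2\log(2n))$. Group the integers $m\le M$ by the value of $\lfloor(\log m)/\iota\rfloor$. There are $O(\log(2n)\log(2M))$ groups.

If $m'$ is the largest member of the group of $m$, then $m'-m\le\iota m'$. A union bound gives
$$\Pr\big[\Psi(W_{m'}-W_m)>\sqrt{m'}\big]\le ne^{-1/(2\sigma^2\iota)}=1/2.$$
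Stop at the first $m$ in the group with $\Psi(W_m)\le b\sqrt m$. Since increments are independent and $\Psi$ is subadditive, such an $m$ exists with probability at most $2\Pr[\Psi(W_{m'})\le(b+1)\sqrt{m'}]$. Summing over the groups, and using Lemma 10 with an exponent slightly above $\alpha$, we obtain
$$\Pr\big[\exists m\le M:\Psi(W_m)\le b\sqrt m\big]=O(n^{-\alpha}\log(2M)).\tag{5}$$

We may assume $k\ge4$. Draw $n=\lfloor k/4\rfloor$ types independently from $f$ conditioned on $A$. Each pair has inner product above $\rho$ with probability at most $H^{-4}/f(A)^2\le H^{-2}$. So some pair does with probability at most $1/32$.

Suppose that the noise has $K>k$, and fix an $m$ attaining the maximum in the definition of $K$. The probability that some sampled type has $\theta\cdot W_m\ge b\sqrt m$ is at most $n/k\le1/4$. Thus, given $K>k$, with probability at least $1/2$ the sample satisfies the hypothesis of Lemma 10 and the event in (5) occurs. Conditioning instead on the sample and applying (5) gives $\Pr[K>k]/2=O(n^{-\alpha}\log(2M))$. ∎

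## Appendix C. Proof of Lemma 9

Here and in Appendix D, constants may depend on $N$, $v$, $\varphi$, and $s$, and $T$ is large. We write $w=\theta-(\theta\cdot u)u$. Then $\|w\|=\sin\varphi+o(1)$ and $w\cdot\mu_i=0$ for all $i$. Fix a small $\eta>0$.

**Reduction to unpaid play.** Under Algorithm 1, type $\theta$ chooses exactly as an unpaid agent of type
$$\tilde\theta=\theta-s\cos\varphi\,u=\big((1-s)\cos\varphi+o(1)\big)u+w.$$
Two independent types have $w\cdot w'\le o(1)$, except with probability $T^{-4}$. Since $(1-s)\cos\varphi<\sin\varphi$, the normalized types $\tilde\theta/\|\tilde\theta\|$ satisfy Assumption 1 with $H=T$ and a fixed $\rho<1/2$. All of them prefer arm $1$ by a constant margin. Lemma 8 gives, for some $\alpha>1$,
$$\Pr[m_{t,1}<t/16]=O(t^{-\alpha}).\tag{6}$$

**Regret.** Put $x=(1-s)\Delta_i-3\eta$. If arm $i\ne1$ is pulled at time $t$ while it has $m$ observations, then at least one of the following holds:
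$$\tilde\theta_t\cdot e_{1,m_{t,1}}<-\eta,\qquad|u\cdot e_{i,m}|>\eta,\qquad w_t\cdot e_{i,m}\ge x.$$
By (2) and (6), the first holds at $O(1)$ times in expectation. The second holds for $O(1)$ values of $m$ in expectation. The expected number of $m$ for which the third holds at some $t\le T$ is at most
$$\sum_m\min\Big\{1,\ T\exp\Big(-\frac{mx^2}{2\sin^2\varphi+o(1)}\Big)\Big\}=\Big(\frac{2\sin^2\varphi}{x^2}+o(1)\Big)\log T.$$
Since $\eta$ is arbitrary, the expected number of pulls of arm $i$ is at most
$$\Big(\frac{2\sin^2\varphi}{(1-s)^2\Delta_i^2}+o(1)\Big)\log T.\tag{7}$$
This proves the regret bound.

**Payments.** The *leader* at time $t$ is the arm maximizing $\hat v_{t,j}$. Call arm $j$ *accurate* if $|u\cdot e_{j,m_{t,j}}|\le\eta$. Suppose that the pulled arm, arm $1$, and the leader are all accurate. Then arm $1$ is the leader. The payment is $0$ if $i_t=1$, and at most $s(\Delta_{i_t}+2\eta)$ otherwise. By (7), it remains to show that all other steps cost $O(1)$ in expectation.

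Let $U=\sup_{j,m}|u\cdot e_{j,m}|$. Let $J$ be the largest $m$ with $|u\cdot e_{j,m}|>\eta$ for some $j$, or $0$ if there is none. By (2), both have exponentially decaying tails. Every payment is $O(1+U)$.

The pulled arm is inaccurate at most $NJ$ times, at expected cost $O(1)$. Arm $1$ is inaccurate at time $t$ with probability $O(t^{-\alpha})$, by (2) and (6). Since $\alpha>1$, Hölder's inequality shows that these steps also cost $O(1)$.

Finally, let $S$ count the steps with an inaccurate leader. By Hölder's inequality, it suffices to prove $\Pr[S\ge n]=O(n^{-2})$ for $n\le T$.

Whether a step is counted is determined before its agent arrives. So the types at counted steps, padded with fresh draws if needed, are i.i.d. and independent of the noise. Write $\bar w=w/\|w\|$. Its distribution satisfies Assumption 1 with $\rho=1/10$, for which $a=9$. Except with probability $O(n^{-2})$, all of the following hold.

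1. $J\le n^{1/8}$.
2. The first $n$ of these types satisfy $\bar w\cdot e_{j,m}\le n^{1/16}m^{-1/4}$ for all $j$ and $m$. This is a Gaussian union bound.
3. For all $j$ and all $m\le n$, at least a fraction $n^{-1/4}$ of types have $\bar w\cdot e_{j,m}\ge m^{-1/2}$. This is Lemma 6 with exponent $8.5$.
4. If $S\ge n$, then in at least $n^{3/4}/2$ of the first $n$ counted steps, the agent satisfies the inequality in item 3 for the current leader. The leader has at most $J$ observations, so this follows from items 1 and 3 and a Chernoff bound.

Consider an agent from item 4. Let the leader be $j$, with $m$ observations, and let the pulled arm be $j'$, with $m'$ observations. The leader maximizes $u\cdot\hat\mu_{t,j}$, and $\tilde\theta\cdot u>0$. The agent's choice therefore implies
$$\bar w\cdot e_{j',m'}\ge\bar w\cdot e_{j,m}\ge n^{-1/16}.$$
By item 2, $m'\le\sqrt n$. There are at most $N\sqrt n$ such pulls, which is less than $n^{3/4}/2$ for large $n$. So $S<n$ whenever items 1–4 hold. ∎

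## Appendix D. Proof of Theorem 5(a)

Put $M_i=2\cos^2\varphi\,\log T/\Delta_i^2$. "With high probability" means with probability $1-o(1)$. Consistency imposes a deadline on each exploratory pull, and the deadline limits how optimistic an agent the principal can wait for.

**Deadlines.** We use the change of measure of Lai and Robbins (1985). Fix $i\ne1$, $x\in(0,1]$, and $\varepsilon\in(0,1)$. Let $F$ be the event that arm $i$ has at most $n=(1-\varepsilon)xM_i$ observations at time $\lfloor T^x\rfloor$.

Consider the alternative instance with $v_i'=v_1+\kappa$, for a small constant $\kappa>0$. There, $F$ causes regret $\Omega(T^x)$, so consistency gives $\Pr'[F]\le T^{-x+o(1)}$. Under the original instance, the log-likelihood ratio of the observations of arm $i$ is a Gaussian random walk with drift $(\Delta_i+\kappa)^2/(2\cos^2\varphi)$. For small $\kappa$, with high probability it stays below $(1-\varepsilon/2)x\log T$ for its first $n$ steps. Therefore
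$$\Pr[F]\le o(1)+T^{(1-\varepsilon/2)x}\,{\Pr}'[F]=o(1).$$
Taking $x=1$ proves the regret bound.

For the payment bound, assume $\varphi<45^\circ$ and fix a small $\eta>0$. Call a pull of arm $i\ne1$ *relevant* if the arm has $m\in[\eta M_i,(1-\eta)M_i]$ observations at that time. Apply the preceding bound to a sufficiently fine finite grid of values of $x$. With high probability, all relevant pulls take place, each by time
$$t_{i,m}=T^{(1+\eta)m/M_i}=\exp\Big(\frac{(1+\eta)m\Delta_i^2}{2\cos^2\varphi}\Big)\le T.$$

**Optimism before a deadline.** For a relevant $m$, the probability that $w_t\cdot e_{i,m}>(1+\eta)\Delta_i\tan\varphi$ for some $t\le t_{i,m}$ is at most
$$t_{i,m}\exp\Big(-(1-o(1))\frac{(1+\eta)^2m\Delta_i^2}{2\cos^2\varphi}\Big)=T^{-\Omega(1)}.$$
There are $O(\log T)$ relevant pairs $(i,m)$. By (2), with high probability they all also satisfy $|u\cdot e_{i,m}|\le\eta$. So with high probability, every relevant pull has $X_{t,i}\le\Delta_i\tan\varphi+O(\eta)$. The agent could have chosen arm $1$. Hence, provided that $X_{t,1}\ge-\eta$, his payment is at least
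$$\Delta_i(1-\tan\varphi)-O(\eta).\tag{8}$$

**Underestimates of the best arm.** It remains to show that the principal gains little from steps with $X_{t,1}<-\eta$.

Let $\mathcal G$ be the event that, for every $m$, at least a fraction $1/k$ of types have $\theta\cdot e_{1,m}\ge-\eta$. There is a constant $k=k(\eta)\ge2$ with $\Pr[\mathcal G]\ge1-\eta$. Indeed, by (2) and Markov's inequality, the fraction is at least $1/2$ for all $m\ge m_0$, except with probability $4e^{-m_0\eta^2/2}$. Lemma 6 handles $m<m_0$.

Choose a constant $0<\beta\le\eta/(kN)$ with $\beta\log T\le\eta M_i$ for all $i\ne1$. Call an arm *mature* once it has at least $\beta\log T$ observations. Relevant pulls are pulls of mature arms. Put $\chi=\beta\eta^2/8$. By (2), except with probability $2NT^{-3\chi}$, every mature arm $j$ has $|X_{t,j}|\le\eta$ at all times $t\le T^\chi$.

After time $T^\chi$, consistency implies that arm $1$ has at least $T^\chi/2$ observations with high probability, and then $|X_{t,1}|\le\eta$ on $\mathcal E_T$. So we need only consider steps $t\le T^\chi$ at which arm $1$ is immature. Call such a step *weak* if $c_{t,j}<\Delta_j-3\eta$ for every mature arm $j$.

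If the step is not weak, some mature arm $j$ has $c_{t,j}\ge\Delta_j-3\eta$. A mature arm $i$ that is pulled must be at least as attractive as $j$. So $c_{t,i}\ge\Delta_i-5\eta-o(1)$, and (8) holds again.

In a weak step, an agent with $X_{t,1}\ge-\eta$ prefers arm $1$ to every mature arm, and so pulls an immature arm. This can happen at most $N\beta\log T$ times. Whether a step is weak is determined before its agent arrives. On $\mathcal G$, that agent has $X_{t,1}\ge-\eta$ with probability at least $1/k$, conditionally on the noise and the past. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{weak steps}\}\big]\le k\big(N\beta\log T+2NT^{-2\chi}\big)\le\eta\log T+o(1).$$

For each $i\ne1$, the expected number of relevant pulls whose payment is at least (8) is therefore at least $(1-O(\eta))M_i$. Summing over $i$ and letting $\eta\downarrow0$ gives
$$\liminf_{T\to\infty}\frac{\mathbb E[C_T]}{\log T}\ge(1-\tan\varphi)\sum_{i\ne1}\frac{2\cos^2\varphi}{\Delta_i}.\qquad∎$$
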